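# The Cost of Merging Decision Trees

Claude

*Autonomous unpublished manuscript*

## 1 The size of multiclass decision trees

Ehrenfeucht and Haussler [9] proved that Boolean decision trees of fixed rank are learnable in Valiant's [15] model, and Elomaa [10] extended their result to many classes. His motivation was that related concepts share structure, so a single classifier should be smaller and faster than one hypothesis per class. We determine how this comparison turns out in the worst case.

Suppose that $m$ classes partition $\{0,1\}^n$ and that each is recognized by a tree with $s$ leaves. Running $m-1$ of these trees in succession gives a classifier with at most $s^{m-1}$ leaves. We show that the exponent $m-1$ is asymptotically optimal once $\log s$ exceeds a polynomial in $m$. More generally, for every output code in the sense of Dietterich and Bakiri [8], running the given trees one after another is asymptotically optimal in the worst case.

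The same construction gives two further results. For large $m$ and $s$ as above, there is a distribution under which even 1% accuracy takes $s^{\Omega(\sqrt m)}$ leaves (Section 4). There are also total Boolean functions whose trees of minimum rank are superpolynomially larger than their smallest trees (Section 5).

For partial functions, product lower bounds are easy: take $m$ parities on disjoint attributes and keep the instances on which exactly one is odd. Komusiewicz et al. [12] prove product bounds for replacing an ensemble by one tree on a training set. Daniely et al. [7] compare multiclass decompositions from the statistical point of view.

A total classifier is much more constrained, because its classes are forced to share attributes. If every class has depth at most $d$, the accepting paths partition the cube into some number $M$ of subcubes. The largest subcube fixes at most $\min(d,\log M)$ attributes, and every other subcube conflicts with it. Querying these attributes and repeating at most $d$ times finds the class, as in Blum and Impagliazzo [5]. The classifier therefore has depth at most
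$$d\cdot\min(d,\log M).\tag{1}$$
Göös, Pitassi and Watson [11] and Ambainis, Kokainis and Kothari [4] give subcube partitions that are hard for decision trees. However, if each subcube is made a class, then by (1) the depth grows by a factor of at most $\log m$. We obtain a factor arbitrarily close to $m-1$.

Logarithms are binary. The *size* of a tree is its number of leaves. The *rank* of a leaf is 0. If the two subtrees of a node have ranks $r_0$ and $r_1$, the node has rank $r_0+1$ when $r_0=r_1$ and $\max(r_0,r_1)$ otherwise. For a function $f$ on $\{0,1\}^n$, we write $\operatorname{size}(f)$, $\operatorname{rank}(f)$ and $\operatorname{depth}(f)$ for the minima over trees computing $f$. Then
$$\operatorname{rank}(f)\le\log\operatorname{size}(f)\le\operatorname{depth}(f).$$

Let $Y=\{1,\dots,m\}$, $m\ge2$, be the set of classes. A *code* is a list of maps $q_1,\dots,q_t$ on $Y$, called *questions*, that together distinguish all classes. Question $q_i$ has a *cost* $w_i\ge0$. For a map $g$ on $Y$, let $c(g)$ be the least worst-case cost of determining $g(y)$ by adaptively asking questions about an unknown $y\in Y$. In the *one-versus-rest* code, $q_i$ asks whether $y=i$ and costs 1. There, identifying the class costs $m-1$, since a negative answer excludes only one class.

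**Lemma 1** *Let $\mu$ be rank, depth, or the logarithm of size, and let $f:\{0,1\}^n\to Y$. If $\mu(q_i\circ f)\le w_id$ for all $i$, then $\mu(g\circ f)\le c(g)d$ for every map $g$ on $Y$.*

*Proof.* Grafting trees of measure at most $a'$ onto the leaves of a tree of measure $a$ gives a tree of measure at most $a+a'$. Replace the questions of an optimal strategy by their trees and use induction. ∎

Our main result is that this bound cannot be improved, even for total classifiers.

**Theorem 2** *Take any code for $m$ classes with positive integer costs of sum $W$, and let $0<\eta<1$. There are $d_0$ and $\epsilon>0$, with $d_0$ and $\log(1/\epsilon)$ bounded by a fixed polynomial in $W$, $\log m$ and $1/\eta$, such that the following holds. For every integer $d\ge d_0$ there are $n\le2Wd$ and a total function $f:\{0,1\}^n\to Y$ such that, for every nonconstant map $g$ on $Y$:*

*(i) $(1-\eta)\,c(g)d\le\operatorname{rank}(g\circ f)\le\log\operatorname{size}(g\circ f)\le\operatorname{depth}(g\circ f)\le c(g)d$.*

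*(ii) Every tree of size at most $2^{(1-\eta)c(g)d}$ disagrees with $g\circ f$ on more than an $\epsilon$ fraction of $\{0,1\}^n$.*

The proof occupies Sections 2 and 3. For the one-versus-rest code we have the following result.

**Corollary 3** *Let $0<\eta<1$ and $s=2^d$, where the integer $d$ exceeds a fixed polynomial in $m$ and $1/\eta$. There is a total $m$-class classifier in which every class has a tree of depth at most $d$, and hence of rank at most $d$ and size at most $s$, but every tree for the classifier has rank at least $(1-\eta)(m-1)d$ and size at least $s^{(1-\eta)(m-1)}$. The size bound also holds for trees with error at most $\epsilon$ under the uniform distribution, where $\epsilon>0$ depends only on $m$ and $\eta$.*

Some lower bound on $d$ is necessary, since (1) forces $d\ge(1-\eta)(m-1)$.

Theorem 2 also describes all asymptotic relations among the tree sizes of the concepts derived from one classifier. For a partition $P$ of $Y$, let $P\circ f$ return the block containing $f(x)$.

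**Corollary 4** *Fix $m$, and give a real cost $a_P>0$ to every partition $P$ of $Y$ with at least two blocks. The following are equivalent.*

*(i) There are total classifiers $f_j$ and numbers $d_j>0$ such that $\log\operatorname{size}(P\circ f_j)/d_j\to a_P$ for every $P$.*

*(ii) In the code consisting of all these partitions, $c(P)=a_P$ for every $P$.*

*Proof.* We always have $c(P)\le a_P$. Under (i), Lemma 1 and the continuity of $c$ in the costs give $a_P\le c(P)$.

Under (ii), replace the costs by $\lceil ja_P\rceil$. The new value of $c(P)$ lies between $ja_P$ and $ja_P+1$. For $j\ge2$, apply Theorem 2 with $\eta=1/j$ and any admissible $d$, and put $d_j=jd$. ∎

Corollary 3 carries over to communication complexity. The simulation theorem of Raz and McKenzie [14], in the form given in [11], provides a two-party gadget whose composition with any function $f$ on $\{0,1\}^n$ has deterministic communication complexity $\Theta(\operatorname{depth}(f)\log n)$. Hence for every $m$ there are $D\ge1$ and a total two-party function with $m$ values such that each value can be tested with $D$ bits, but finding the value takes $\Omega(mD)$ bits.

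## 2 Enforcing a code on all instances

We first build a classifier $F$ over multivalued attributes. An instance describes a history in which the class changes several times. Each question has its own table, and a change takes effect only if it is recorded in the table of every question whose answer it alters. A question can then be answered by searching one table and checking what is found there.

Checking must be much cheaper than searching. For this we use the pointer device of Göös, Pitassi and Watson [11], in which one row of an array points to evidence against all other rows. Related devices appear in [1, 3].

Fix a code with positive integer costs and a number $0<\theta\le1/3$. Put
$$k=\lceil4t^3/\theta\rceil,\qquad \ell=Wk,\qquad K=k\ell.$$
There are tables $0,1,\dots,t$, each with $\ell$ columns. Table $i\ge1$ has $w_ik$ rows and thus $w_iK$ entries. Table 0 has $\ell$ rows and thus $WK$ entries. The $N=2WK$ entries are the attributes.

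Put $y_0=1$. A *history* of length $j\le t$ is a sequence of steps $(y_e,I_e,r_e)$, $e=1,\dots,j$, where

1. $y_e\in Y$;
2. $I_e\subseteq\{0,\dots,t\}$ contains 0 and every $i$ with $q_i(y_e)\ne q_i(y_{e-1})$;
3. $r_e(i)$ is a row of table $i$, for each $i\in I_e$.

Its *last class* is $y_j$.

An entry consists of $t$ symbols, one on each of $t$ *tracks*, and a query reveals all of them. A symbol is a *filler*, a *mark*, or a *record* $(h,\pi)$, where $h$ is a history and $\pi\in\{1,\dots,\ell\}^\ell$ assigns a column to each row. Let $\Sigma$ be the set of values of an entry. There are at most $(t+1)(m(\ell+1)^{t+1})^t$ histories, so $N$ and $\log|\Sigma|$ are polynomial in $W$, $\log m$ and $1/\theta$.

A track of a table *holds $h$ in row $r$* if, on that track,

- row $r$ consists of one record $(h,\pi)$ and $\ell-1$ fillers, and
- every other row $r'$ of the table has a mark in column $\pi(r')$.

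Given $h$ and $r$, this can be checked with $2\ell$ queries. A track of a table holds at most one history, because the row holding it has no mark and all other rows have one.

A history is *valid* in $x\in\Sigma^N$ if, for every step $e$ and every $i\in I_e$, track $e$ of table $i$ holds the prefix of length $e$ in row $r_e(i)$. The empty history is valid, as is every prefix of a valid history. Two valid histories of the same length $j\ge1$ coincide, since track $j$ of table 0 holds both. Thus all valid histories are prefixes of a unique longest one. We define $F(x)$ to be its last class. This defines $F$ on all of $\Sigma^N$.

**Lemma 5** *For $i\ge1$, the function $q_i\circ F$ can be computed by reading table $i$ and at most $\theta K$ other entries.*

*Proof.* Read table $i$. Its tracks hold at most $t$ histories. Testing all of them for validity takes at most $t\cdot t(t+1)\cdot2\ell\le4t^3\ell\le\theta K$ queries. Let $h$ be the longest valid one, or the empty history if there is none. Return the value of $q_i$ on the last class of $h$.

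The history $h$ is a prefix of the longest valid history $h^*$. Suppose that $q_i$ changes at a step $e$ of $h^*$ beyond $h$. Then $i\in I_e$, so table $i$ holds the prefix of $h^*$ of length $e$. This prefix is valid and longer than $h$, a contradiction. ∎

Call a row or a table *finished* when all its entries have been queried. We assume that no entry is queried twice.

**Lemma 6** *For every nonconstant map $g$ on $Y$ there is a deterministic adversary with the following property. As long as table 0 is unfinished and the costs $w_i$ of the finished tables sum to less than $c(g)$, its answers are consistent with two instances on which $g\circ F$ differs. In particular, this holds after fewer than $c(g)K$ queries.*

*Proof.* We describe the adversary while the stated condition holds. Afterwards it may answer arbitrarily.

The adversary keeps a history $h$, initially empty, of length $j$ and with last class $y$. It has fixed tracks $1,\dots,j$ of all entries so that $h$ is valid. On the later tracks it answers with a mark if the query finishes a row, and with a filler otherwise. If all undecided symbols are set to fillers, then $h$ is the longest valid history and $F=y$.

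Let $y'\in Y$ and $I=\{0\}\cup\{i:q_i(y')\ne q_i(y)\}$. If $j<t$ and all tables in $I$ are unfinished, the adversary can *move to $y'$*. It chooses an unfinished row $r(i)$ in each table $i\in I$ and lets $h'$ be $h$ followed by $(y',I,r)$. It then fixes track $j+1$ of each such table as follows:

1. Every unfinished row other than $r(i)$ gets a mark in an unqueried entry. The finished rows already have marks.
2. An unqueried entry of row $r(i)$ gets the record $(h',\pi)$, where $\pi$ points to these marks.

All other undecided symbols on track $j+1$, in all tables, become fillers. Row $r(i)$ had shown only fillers on this track, so $h'$ is valid.

For nonempty $Z\subseteq Y$, let $c_Z$ be the least cost of determining $g$ when the class is known to lie in $Z$. The adversary maintains a set $Z$, initially $Y$, such that $y\in Z$, the questions of the finished tables are constant on $Z$, and
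$$c_Z\ge c(g)-\sum_{i\text{ finished}}w_i.$$
Suppose that a query is about to finish table $i\ge1$. Some nonempty part $Z'$ into which $q_i$ splits $Z$ has $c_{Z'}\ge c_Z-w_i$. Before answering, the adversary moves to some $y'\in Z'$ and replaces $Z$ by $Z'$. The move involves only unfinished tables, because $y$ and $y'$ both lie in $Z$.

One move is made per finished table. Since $c(g)\le W$, fewer than $t$ tables are finished while the condition holds, so a track remains for one more move. Moreover $c_Z>0$, so $Z$ contains two classes on which $g$ differs. The adversary can move to either of them and complete the instance with fillers.

Finally, fewer than $c(g)K$ queries finish neither table 0 nor tables of total cost at least $c(g)$. ∎

## 3 Passing to Boolean attributes

We encode each entry by a block of bits that hides its value until almost all of the block has been read. Turning depth bounds into size and rank bounds by composition is a standard method; see Pudlák and Impagliazzo [13] and Dahiya and Mahajan [6]. We need a version that loses no constant factor in the exponent. Put $\gamma=1/(4N)$.

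**Lemma 7** *There is $b_0=O(\theta^{-1}\log(N|\Sigma|/\theta))$ such that for every $b\ge b_0$ some map $\varphi:\{0,1\}^b\to\Sigma$ has the following property. If at most $u=b-\lceil\theta b\rceil$ bits are fixed, then each value is taken on a fraction between $(1-\gamma)/|\Sigma|$ and $(1+\gamma)/|\Sigma|$ of the completions.*

*Proof.* Choose $\varphi$ at random. There are at most $3^b$ restrictions to consider, and each has at least $2^{\theta b}$ completions. By the Chernoff bound, the probability of failure is at most
$$2\cdot3^b|\Sigma|\exp\!\left(-\gamma^22^{\theta b}/(3|\Sigma|)\right).$$
This is less than 1 for $b\ge b_0$. ∎

We take $b_0\ge3$, so that $u\ge1$. Define $f(z_1,\dots,z_N)=F(\varphi(z_1),\dots,\varphi(z_N))$ on $n=Nb$ bits.

Let $T$ be a tree over these bits, and suppose that a deterministic oracle answers queries to entries. We define a random *walk* down $T$. When the queried bit has not been set, it is called *free* and is set by a fair coin. As soon as $u$ bits of a block are set, the block is *opened*: we ask the oracle for that entry and complete the block uniformly at random among the completions with that value.

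At the leaf we take an instance $x\in\Sigma^N$ consistent with the oracle's answers, chosen as a function of the walk so far. Each unopened block is completed uniformly at random to its value in $x$. The resulting string $z$ encodes $x$ and reaches the same leaf.

**Lemma 8** *(i) The walk opens at least $D$ blocks with probability at most $\operatorname{size}(T)\,2^{-uD}$.*

*(ii) Every string that the walk can produce has probability between $2^{-n}|\Sigma|^N(1+\gamma)^{-N}$ and $2^{-n}|\Sigma|^N(1-\gamma)^{-N}$.*

*Proof.* The path to a leaf determines which bits are free, their values, and the number of opened blocks. If that number is at least $D$, reaching the leaf prescribes at least $uD$ coins. This gives (i).

The string $z$ determines all random choices. A block with $a$ free bits contributes the factor $2^{-a}$ divided by its number of admissible completions. By Lemma 7 that number lies in the range $2^{b-a}(1\pm\gamma)/|\Sigma|$. This gives (ii). ∎

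*Proof of Theorem 2.* Take $\theta=\eta/3$, $b=\lfloor d/((1+\theta)K)\rfloor$ and $\epsilon=|\Sigma|^{-N}/3$. Choose $d_0$ so that $d\ge d_0$ implies $b\ge b_0$ and $\theta d\ge2K+1$. Both $d_0$ and $\log(1/\epsilon)$ are polynomially bounded, and $n=Nb\le2Wd$. Also $u\ge(1-2\theta)d/K-2$, so
$$uK\ge(1-\eta)d+1.\tag{2}$$

By Lemma 5, $\operatorname{depth}(q_i\circ f)\le(w_i+\theta)Kb\le w_id$. Lemma 1 gives the upper bound in (i).

For the lower bounds, use the adversary of Lemma 6 as the oracle and put $D=c(g)K$. If the walk reaches a leaf having opened fewer than $D$ blocks, we can choose $x$ so that the label of the leaf differs from $g(F(x))$. Then $T$ misclassifies $z$.

Suppose that $T$ computes $g\circ f$. Set each free bit so as to enter a subtree of least rank. The rank never increases along the path, and it drops at every free bit. At least $D$ blocks must be opened, so $T$ has rank at least $uD$. By (2), this proves (i).

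Suppose instead that $T$ has size at most $2^{(1-\eta)c(g)d}$. By (2) this is at most $2^{uD-1}$. By Lemma 8(i), the walk produces a misclassified string with probability at least $1/2$. By Lemma 8(ii), no string has probability above $\frac43 2^{-n}|\Sigma|^N$. Hence a fraction at least $\frac38|\Sigma|^{-N}>\epsilon$ of all strings is misclassified. ∎

## 4 Allowing large error

The error permitted in Corollary 3 is constant for fixed $m$, but it decreases rapidly with $m$. We now show that, under a suitable distribution, the same classifier is hard to predict even weakly. The distribution hides a random path, in the spirit of Aldous's [2] lower bound for local search.

Consider the one-versus-rest code. Then $t=W=m$, table 0 has $mk$ rows, and the other tables have $k$ rows. Let $L=\lceil\sqrt m\rceil$.

In the instance $x^0$, every row of every track of every table has one mark, in an independent uniformly random column, and fillers elsewhere. Choose $y_1,\dots,y_L\in Y$ and rows $r_j(i)$, for all $j\le L$ and all tables $i$, independently and uniformly. With $I_j=\{0,y_{j-1},y_j\}$, these choices define a history.

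Obtain $x^j$ from $x^{j-1}$ as follows. In each table $i\in I_j$, replace the mark on track $j$ of row $r_j(i)$ by a record. The record contains the first $j$ steps and points to the other marks on track $j$ of that table. Then $F(x^L)=y_L$.

**Lemma 9** *An algorithm that queries at most $Q$ entries of $x^L$ returns $y_L$ with probability at most $1/m+24Q/(K\sqrt m)$.*

*Proof.* We may assume that $Q\ge1$ and that the algorithm is deterministic and makes at most $Q$ distinct queries whatever the answers.

For $0\le j\le L$ we define a run $R_j$ of the algorithm with stages $0,\dots,j$. In stage $e<j$, queries are answered from $x^{e+1}$, and the stage is *completed* by the first query that reveals a record on track $e+1$. In stage $j$, queries are answered from $x^j$. The run $R_j$ depends only on $x^0$ and the first $j$ steps. The queries of $R_L$ in stages $0,\dots,j$ form an initial segment of those of $R_j$.

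We first bound the number of marks found. Let $j'<j$, condition on all the steps, and stop $R_{j'}$ by any rule that depends only on its transcript. For each table,
$$\mathbf E[\text{marks found on its track }j]\le\frac2\ell\,\mathbf E[\text{queries to the table}].\tag{3}$$
To see this, fix a row and condition on everything except the column of its mark on track $j$. Let $a\le\ell$ be the number of entries of this row that would be queried if the mark never appeared. The mark is found with probability $a/\ell$. The expected number of queries to the row is at least $\sum_{v=0}^{a-1}(1-v/\ell)\ge a/2$. Summing over the rows gives (3).

For $j\ge2$, let $A_j$ be the event that $R_L$, in one of the stages $0,\dots,j-2$, queries an entry that has a record on track $j$ in $x^L$. Then $R_{j-2}$ finds the mark that this record replaces. That run is independent of $y_{j-1}$, $y_j$ and $r_j$. Hence each mark it finds on track $j$ is replaced with probability at most $2/(mk)$. By (3), $\Pr[A_j]\le4Q/(mK)$, and so
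$$\Pr\Big[\bigcup_jA_j\Big]\le\frac{4QL}{mK}\le\frac{8Q}{K\sqrt m}.\tag{4}$$
Outside this union, $R_L$ is the actual run on $x^L$.

Let $\tau=\lfloor2Q/L\rfloor$. For $j\ge1$, let $B_j$ be the event that $R_L$ completes stage $j-1$ with at most $\tau$ queries in that stage. Stop $R_{j-1}$ after $\tau$ queries of stage $j-1$, if it gets that far. If $B_j$ occurs, this stopped run finds a mark that is replaced at step $j$.

Condition on $x^0$ and the first $j-1$ steps. A mark on track $j$ is then replaced with probability $1/k$ if it lies in table $y_{j-1}$, and with probability $1/(mk)$ otherwise. The stopped run makes at most $\tau$ queries to table $y_{j-1}$ in stage $j-1$. For $j\ge2$, its earlier queries belong to $R_{j-2}$, which is independent of $y_{j-1}$. Averaged over all choices, at most $Q/m$ of them go to table $y_{j-1}$. By (3),
$$\Pr[B_j]\le\frac2K\Big(\tau+\frac Qm\Big)+\frac{2Q}{mK}\le\frac{8Q}{K\sqrt m}.$$
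If $R_L$ completes all the stages $0,\dots,L-1$, then at least $L/2$ of the events $B_j$ occur. By Markov's inequality this has probability at most $16Q/(K\sqrt m)$.

Otherwise $R_L$ coincides with $R_{L-1}$. The output of $R_{L-1}$ is independent of $y_L$ and equals it with probability $1/m$. Adding these two probabilities to (4) proves the lemma. ∎

**Theorem 10** *Let $s=2^d$, where the integer $d$ exceeds a fixed polynomial in $m$. There is a total $m$-class classifier on at most $2md$ Boolean attributes, with every class of depth at most $d$, and a distribution on instances with the following property. For every $\lambda\ge0$, a tree of size at most $s^\lambda$ is correct with probability at most*
$$100\left(\frac\lambda{\sqrt m}+\frac1m\right).$$

*Proof.* Take the function $f$ of Section 3 for the one-versus-rest code and $\eta=1/2$. Draw $x^L$, and encode each entry by an independent uniformly random preimage under $\varphi$.

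For fixed $x^L$, each encoding has probability at most $2^{-n}|\Sigma|^N(1-\gamma)^{-N}$. The walk that uses $x^L$ as its oracle and for its final completion can produce every encoding. Since $((1+\gamma)/(1-\gamma))^N\le2$, Lemma 8(ii) shows that the accuracy of the tree is at most twice the probability that this walk ends at a leaf labeled $y_L$.

Let $Q=\lfloor(\lambda d+\log m)/u\rfloor$. By Lemma 8(i), the walk opens more than $Q$ blocks with probability at most $1/m$. Aborting it just before this happens gives an algorithm to which Lemma 9 applies. By (2) and $d\ge K\ge m^3$, we have $Q/K\le2\lambda+1/\sqrt m$. The accuracy is therefore at most
$$2\left(\frac2m+\frac{24(2\lambda+1/\sqrt m)}{\sqrt m}\right)=\frac{96\lambda}{\sqrt m}+\frac{52}m.\qquad∎$$

This separates the two approaches to multiclass learning without any complexity assumption. Let $d$ be polynomial in $m$ and large enough for Theorem 10. Consider the classifiers on $n=2md$ attributes whose classes have rank at most $d$. The algorithm of [9] learns a Boolean tree of rank $d$ in time polynomial in $n^d$ and the inverses of the accuracy and confidence parameters. Learning the classes separately thus takes time $s^{O(\log m)}$ for any fixed accuracy and confidence. For large $m$, a distribution-free learner that writes down a single tree needs time $s^{\Omega(\sqrt m)}$, even if it may err on 99% of the instances.

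## 5 Minimizing rank

Elomaa [10] reports that heuristic attribute selection reduces the size of the minimum rank trees produced by the algorithm FINDMIN of [9]. Our construction limits what any such heuristic can guarantee. We ask the same question twice, which gives two ways of computing one function, and we make each way cheap in a different measure.

**Theorem 11** *For every integer $\lambda\ge2$ there are nonconstant total Boolean functions $f_1$ and $f_2$, with $\log\operatorname{size}(f_i)$ bounded by a fixed polynomial in $\lambda$, such that:*

*(i) Every tree for $f_1$ of rank less than $\lambda\operatorname{rank}(f_1)$ has size at least $\operatorname{size}(f_1)^\lambda$.*

*(ii) Every tree for $f_2$ of depth less than $\lambda\operatorname{depth}(f_2)$ has size at least $\operatorname{size}(f_2)^\lambda$.*

*Proof.* Take $m=t=2$, let $q_1$, $q_2$ and $g$ be the identity, and let $w_1=w_2=1$. Put $\Lambda=4\lambda$, $\theta=1/\Lambda$ and $p=\lceil\log|\Sigma|\rceil$. Choose $b\ge b_0$, polynomial in $\lambda$, with $b\ge\Lambda(p+2+\log(\Lambda b))$. Then $u\ge b/2$.

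Encode the entries of tables 0 and 2 by $\varphi$, and call these blocks *plain*. Encode each entry of table 1 by an *indexed* block of $M$ items, each consisting of a flag bit and a $p$-bit word. Words name elements of $\Sigma$ through a fixed surjection. The value of the block is named by the word of the first item whose flag is 1, and it is a fixed element if all flags are 0. Reading an indexed block takes rank at most $p+1$, size at most $2^{p+1}M$, and depth at most $M+p$.

Lemma 5 gives trees $T_1$ and $T_2$ for the encoded function. The tree $T_i$ reads the $K$ blocks of table $i$ and at most $K/\Lambda$ others.

For the lower bounds we walk down a correct tree, using the adversary of Lemma 6 as the oracle. An unopened indexed block will always have an item with no queried bit, and no flag set to 1. It can therefore be completed to any value, and we complete it to the oracle's answer when we open it. By Lemma 6, every such walk must open all blocks of some table.

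(i) Take $M=2^{\Lambda b+1}$. The trees $T_1$ and $T_2$, respectively, give
$$\operatorname{rank}(f_1)\le2Kb/\Lambda,\qquad\log\operatorname{size}(f_1)\le3Kb.$$
A tree of rank less than $\lambda\operatorname{rank}(f_1)$ has rank less than $Kb/2\le uK$. In the plain blocks, set each free bit so as to enter a subtree of least rank. Then fewer than $K$ plain blocks are opened, so all $K$ indexed blocks must be opened.

For each indexed block, independently draw $\Lambda b$ fair coins and a uniform number $J\in\{1,\dots,2^{\Lambda b}\}$. Answer word bits by successive coins and flags by 0, until one of the following happens:

1. The $J$th query is made to the flag of a previously untouched item. We open the block using that item, so the query is answered by 1.
2. All $\Lambda b$ coins have been used. We open the block using any untouched item.

Fewer than $M/2+\Lambda b\le M$ items are touched before the block is opened, so an untouched item is always available.

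For each indexed block, the path to a leaf determines either $J$ or all the coins. Each leaf is thus reached with probability at most $2^{-\Lambda bK}$. The tree has size at least $2^{\Lambda bK}\ge\operatorname{size}(f_1)^\lambda$.

(ii) Take $M=\Lambda b$. The trees $T_1$ and $T_2$, respectively, give
$$\log\operatorname{size}(f_2)\le2Kb/\Lambda,\qquad\operatorname{depth}(f_2)\le3Kb.$$
A tree of depth less than $\lambda\operatorname{depth}(f_2)$ has depth less than $\frac34KM\le K(M-1)$. In an indexed block, answer 0 to the first $M-1$ distinct queries and then open it. In the plain blocks, use fair coins.

The walk cannot open all the indexed blocks, so it opens at least $K$ plain ones. Each leaf is reached with probability at most $2^{-uK}$. The tree has size at least $2^{Kb/2}\ge\operatorname{size}(f_2)^\lambda$. ∎

Thus, given the full table of $f_1$, any algorithm that returns a consistent tree of minimum rank produces $s^{(\log s)^{\Omega(1)}}$ leaves, where $s=\operatorname{size}(f_1)$. This holds however the attributes are selected.

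Two gaps remain. The threshold on $d$ in Corollary 3 is polynomial in $m$, whereas (1) shows only that it must be at least linear. More importantly, for an error bound independent of $m$, our results place the worst-case exponent between $\Omega(\sqrt m)$ and $m-1$. We do not know whether the one-versus-rest trees of every total classifier can be merged, under every distribution, into an approximate classifier of size $s^{o(m)}$.
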